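\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Epath}{\mathbb{E}_{\mathrm{path}}}
\newcommand{\Erf}{\mathbb{E}_{\mathrm{rf}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}_{\mathrm{in}}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{An Elementary Proof of the Error Bound for\\
Random Feature Policies in Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random feature neural network (RFNN) policy is a feedback control with $N$ randomly drawn hidden units per action coordinate and a trained readout. He, Filipovic and Gonon proved that, when the readout minimizes the empirical objective on $n$ paths, the expected gap to a regular benchmark policy is $O(N^{-1/2}+\sqrt{N(1+\log N)/n})$. Their argument rests on a uniform approximation theorem and on Dudley's entropy integral. We give a short, self-contained proof that needs neither. The network is compared with the benchmark only at the states that the benchmark visits. These states are independent of the features, so a variance computation bounds the approximation error. The readout is then rounded to a single grid, with an error of the same order $N^{-1/2}$, and Hoeffding's lemma finishes the proof. We obtain the full bound, for all $N$ and $n$, with the same policy class and with only a first moment of the hidden parameters. The constant is explicit, and three of the original integrability conditions are not needed.
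\end{abstract}

\section{Introduction}

A feedback policy for a stochastic control problem can be learned by simulating paths and minimizing the average loss over a parametric family. Random feature neural networks (RFNNs) form a convenient family, since their hidden layer is drawn at random and only the readout is fitted. Their analysis is harder in control than in regression, because a policy helps to determine the states at which it is later evaluated.

He, Filipovic and Gonon \cite{HFG} carried out this analysis for finite-horizon objectives of the form
\begin{equation}
\label{eq:J}
J(H)=\inf_{\beta\in\mathcal B}\Epath\bigl[\mathcal L(\beta,X^H,\alpha^H)\bigr],
\end{equation}
where $X^H$ and $\alpha^H$ are the states and actions generated by the policy $H$. Let $H^\star$ be a benchmark with a suitable Fourier representation, and let $\widehat H$ minimize the empirical objective on $n$ paths over a norm-constrained class of RFNNs of width $N$. Their main result \cite[(1.2) and Corollary~4.13]{HFG} is
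\begin{equation}
\label{eq:main}
\Erf\,\Epath\bigl[J(\widehat H)-J(H^\star)\bigr]
\le C\left(\frac1{\sqrt N}+\sqrt{\frac{N(1+\log N)}{n}}\right),
\end{equation}
with $C$ independent of $N$ and $n$. Their proof, the only one we know of, bounds the suprema of two empirical processes. The first runs over all policy inputs. It is handled by Gonon's uniform approximation theorem \cite[Theorem~1]{Gonon}, which is proved by symmetrization and the Ledoux--Talagrand contraction principle. The second runs over all readouts. It is handled by another symmetrization and Dudley's entropy integral.

In this paper we prove \eqref{eq:main} without these tools, using two observations.

The first removes the supremum over inputs. To compare two controlled trajectories, one needs a Lipschitz constant for one policy and the difference of the policies along the trajectory of the \emph{other}. In \cite{HFG} the Lipschitz policy is the benchmark. The difference is then needed at states that depend on the features, which calls for a uniform bound. We exchange the two roles. The relevant states are now independent of the features, and the error at each of them is an ordinary Monte Carlo error. In return we must control the Lipschitz constant of the approximating network. It is bounded by another average of $N$ independent terms, to which the same variance estimate applies.

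The second removes the entropy integral. A single grid that resolves the loss to accuracy $\varepsilon$ gives a statistical error of order $\varepsilon+\sqrt{N\log(eN/\varepsilon)/n}$. The usual choice $\varepsilon=n^{-1/2}$ produces a $\log n$ that is absent from \eqref{eq:main}. But \eqref{eq:main} already contains the term $N^{-1/2}$, so we may take $\varepsilon=N^{-1/2}$, and this gives exactly the stated bound.

Beyond calculus and the inequalities of Markov and Jensen, the only result we quote is Hoeffding's lemma. In particular, we derive the integral representation of the benchmark in full. Two intermediate results of \cite{HFG} are bypassed and are not reproved here: the approximation of the policy in the supremum norm, and the uniform deviation bound without an additive $N^{-1/2}$.

\section{Related Work}

\paragraph{Direct policy optimization and trajectory stability.}
The model, the policy class and the bound \eqref{eq:main} are due to \cite{HFG}, as is the plan of using one stability estimate for both sources of error. The asymmetric Gr\"onwall argument that we use is also known. Its closest form is in Bokanowski, Chassagneux, Scaratti and Warin \cite[Lemma~4.1 and Remark~4.2]{BCSW}, who compare a Lipschitz policy with a measurable reference policy along the reference trajectory of an Euler scheme. Their network class has a prescribed Lipschitz bound, and they do not derive a rate in its size. Estimates along the expert's trajectory are likewise standard in imitation learning \cite{MMR,SPJ}. What we add is that, for random features, this form of the estimate makes uniform approximation unnecessary, even though the class has no deterministic Lipschitz bound.

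\paragraph{Randomized neural-network approximation.}
Rahimi and Recht \cite{RR} obtain mean-square approximation from bounded importance-sampling weights. Klusowski and Barron \cite{KB} pass from Fourier integrals to ReLU networks through Taylor's formula for $e^{iz}$. The two ideas are combined in \cite{GGO,Gonon}, which also contain the resulting mean-square bounds for a fixed input distribution. Proposition~\ref{prop:rep} is a variant of their representation. We include the affine part of Taylor's formula in a single scalar identity, and we deduce the variance bound from the bound on the weights, so that it need not be assumed.

\paragraph{Statistical learning and error decomposition.}
Discretizing the parameters of a network is a classical way to bound its estimation error \cite{Barron,BGJ}, and the maximal inequality that we apply on the grid is textbook material \cite[Section~2.5]{BLM}. For learned feedback controls, Rademacher complexity is used in \cite{RS,HFG}. From \cite[Propositions~4.5 and~4.12]{HFG} we take the observation that the size of the features enters only through a logarithm, so that a first moment suffices by Jensen's inequality.

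\section{Basic Setup}

\subsection{The Control Problem}

We recall the model of \cite{HFG}. Fix a horizon $T\ge1$ and a product $\Ac\subset\R^r$ of compact intervals. States $X_t=(Y_t,Z_t)$ take values in a set $\mathcal X\subseteq\R^{m-1}$, and $\Xc=\mathcal X\times\{1,\ldots,T\}$. A policy is a measurable map $H:\Xc\to\Ac$. Starting from a fixed state $X_1$, it generates the trajectory
\[
\alpha_t=H(X_t,t),\qquad
Y_{t+1}=\Phi_t(Y_t,\eta_t),\qquad
Z_{t+1}=\Psi_t(Y_t,Z_t,\alpha_t,\eta_t),\qquad 1\le t\le T.
\]
Here $\Phi_t$ and $\Psi_t$ are measurable, and $\omega=(\eta_1,\ldots,\eta_T)$ consists of i.i.d.\ innovations. We denote the trajectory by $(X^H,\alpha^H)$ and the inputs that it visits by $x_t^H=(X_t^H,t)$.

For a real-valued loss $\mathcal L$, put $\ell(\omega;H,\beta)=\mathcal L(\beta,X^H(\omega),\alpha^H(\omega))$. The objective is \eqref{eq:J}. Given independent copies $\omega_1,\ldots,\omega_n$ of $\omega$, its empirical version is
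\[
\widehat J_n(H)=\inf_{\beta\in\mathcal B}\frac1n\sum_{i=1}^n\ell(\omega_i;H,\beta).
\]

\subsection{Random Feature Policies}

Let $(A,b)\in\R^m\times\R$ have density $\pi_A(\xi)\pi_b(u)$, where both factors are strictly positive probability densities. For each $j=1,\ldots,r$, let $(A_{k,j},b_{k,j})_{k=1}^N$ be independent copies of $(A,b)$. Any dependence between different $j$ is allowed, so the features may be shared by the output coordinates or drawn separately. The whole feature draw is independent of the innovations. Expectation over the features is written $\Erf$, and expectation over the innovations $\Epath$.

With $\sigma(z)=\max\{z,0\}$, a readout $\theta=(W,b^{\rm out})$, $W=(w_{k,j})$, defines the policy $H_\theta$ with coordinates
\[
H_{\theta,j}(x)=\operatorname{clip}_j\Bigl(b_j^{\rm out}+\sum_{k=1}^Nw_{k,j}\,\sigma(A_{k,j}^\top x+b_{k,j})\Bigr),
\]
where $\operatorname{clip}_j$ is the projection onto the $j$th factor of $\Ac$.

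\subsection{Assumptions}

The following assumptions are in force throughout.

\begin{assumption}
\label{ass:input}
For some $M<\infty$ we have $\Xc\subseteq[-M,M]^m$. As the date is one of the coordinates, necessarily $M\ge1$.
\end{assumption}

\begin{assumption}
\label{ass:fourier}
The benchmark policy $H^\star$ satisfies $H_j^\star(x)=\int_{\R^m}e^{i\xi^\top x}G_j(\xi)\,d\xi$ on $\Xc$, for integrable functions $G_1,\ldots,G_r:\R^m\to\mathbb C$. With $\widetilde G_j(\xi)=|G_j(\xi)|+|G_j(-\xi)|$,
\begin{equation}
\label{eq:Cw}
C_{\mathrm w,j}:=\sup_{\xi,u}\frac{\chi(\xi,u)\,\widetilde G_j(\xi)}{\pi_A(\xi)\pi_b(u)}<\infty,
\qquad
\chi(\xi,u):=\one_{[-M\|\xi\|_1,0]}(u)+4\,\one_{[-1,1]}(u).
\end{equation}
\end{assumption}

\begin{assumption}
\label{ass:class}
For a fixed $B_{\rm out}\in(0,\infty)$, the policy class is $\mathcal H_N=\{H_\theta:\theta\in\mathcal W_N\}$, where
\[
\mathcal W_N=\Bigl\{\theta:\ \sum_{k=1}^Nw_{k,j}^2\le\frac{C_{\mathrm w,j}^2}{N}\ \text{ for all }j,\quad\|b^{\rm out}\|_2\le B_{\rm out}\Bigr\}.
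\]
\end{assumption}

\begin{assumption}
\label{ass:moment}
The hidden parameters satisfy $\Erf[\|A\|_2+|b|]<\infty$.
\end{assumption}

\begin{assumption}
\label{ass:dynamics}
For some constants $L_X,L_A\ge0$ and all values of the arguments,
\[
\|\Psi_t(y,z,a,\eta)-\Psi_t(y,z',a',\eta)\|_1\le L_X\|z-z'\|_1+L_A\|a-a'\|_1.
\]
\end{assumption}

\begin{assumption}
\label{ass:loss}
The variable $\beta$ ranges over a nonempty compact set $\mathcal B\subset\R$, and $\ell$ is measurable. For some constants $U>0$ and $K_\ell\ge0$, we have $|\mathcal L|\le U$ and
\[
|\mathcal L(\beta,X,\alpha)-\mathcal L(\beta',X',\alpha')|
\le K_\ell\Bigl(|\beta-\beta'|+\sum_{t=1}^{T+1}\|X_t-X_t'\|_1+\sum_{t=1}^T\|\alpha_t-\alpha_t'\|_1\Bigr).
\]
\end{assumption}

\begin{remark}
These are Assumptions~3.1--3.6 of \cite{HFG}, except that three conditions have been dropped from the second one: a second moment of $|G_j|$, local integrability of $1/\pi_b$, and finiteness of a variance constant $I_j^{\rm int}$. Appendix~\ref{app:discussion} relates that constant to ours.
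\end{remark}

\section{Theory}

All proofs are given in Appendix~\ref{app:proofs}.

\subsection{Properties of RFNN}

We measure the size of a feature by
\[
\rho(\xi,u)=s(\xi)+|u|,\qquad s(\xi)=\max\{1,M\|\xi\|_1\},
\]
and write $\rho_{k,j}=\rho(A_{k,j},b_{k,j})$ and $\mu=\Erf[\rho(A,b)]\in[1,\infty)$. On $\Xc$, the function $x\mapsto\sigma(\xi^\top x+u)$ is bounded by $\rho(\xi,u)$ and is $\rho(\xi,u)$-Lipschitz for $\|\cdot\|_1$. Clipping is $1$-Lipschitz, so the triangle inequality gives
\begin{align}
\|H_\theta(x)-H_\theta(x')\|_1&\le\Lambda_\theta\|x-x'\|_1,
\qquad\Lambda_\theta:=\sum_{j,k}|w_{k,j}|\,\rho_{k,j},
\label{eq:lipx}\\
\|H_\theta(x)-H_{\theta'}(x)\|_1&\le\Bigl(r+\sum_{j,k}\rho_{k,j}\Bigr)\|\theta-\theta'\|_\infty.
\label{eq:liptheta}
\end{align}
The first proposition writes each coordinate of the benchmark as the mean of one weighted feature.

\begin{proposition}
\label{prop:rep}
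For each $j$ there is a measurable $f_j:\R^m\times\R\to[-C_{\mathrm w,j},C_{\mathrm w,j}]$ such that
\[
H_j^\star(x)=\Erf\bigl[f_j(A,b)\,\sigma(A^\top x+b)\bigr]\qquad\text{for all }x\in\Xc,
\]
and $v_j:=\Erf[f_j(A,b)^2\rho(A,b)^2]^{1/2}\le5\mu C_{\mathrm w,j}$.
\end{proposition}

\subsection{Approximation error}

Set $K=2TK_\ell(1+L_X+L_A)^T$. In the next estimate, the Lipschitz constant belongs to one policy and the trajectory to the other.

\begin{proposition}
\label{prop:stab}
Let $H$ be a policy that is $L$-Lipschitz for $\|\cdot\|_1$, with $L\ge1$, and let $H'$ be any policy. For every $\omega$ and all $\beta,\beta'\in\mathcal B$,
\[
|\ell(\omega;H,\beta)-\ell(\omega;H',\beta')|
\le KL^T\Bigl(|\beta-\beta'|+\max_{1\le t\le T}\bigl\|H(x_t^{H'})-H'(x_t^{H'})\bigr\|_1\Bigr).
\]
\end{proposition}

We apply it with $H'=H^\star$, whose trajectory does not depend on the features. Write $v=v_1+\dots+v_r$.

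\begin{theorem}
\label{thm:approx}
Let $H_N$ be the RFNN policy with $w_{k,j}=f_j(A_{k,j},b_{k,j})/N$ and $b^{\rm out}=0$. Then $H_N\in\mathcal H_N$ and
\[
\Erf\bigl|J(H_N)-J(H^\star)\bigr|\le\frac{C_{\rm app}}{\sqrt N},
\qquad C_{\rm app}:=\bigl(TK(1+v)^T+2U\bigr)v.
\]
\end{theorem}

\subsection{Statistical error}

Let $R\ge1$ be an upper bound for $B_{\rm out}$, for all $C_{\mathrm w,j}$, and for $\max_{\beta\in\mathcal B}|\beta|$. Rounding $(\theta,\beta)$ to one grid, which does not depend on $n$, gives the following bound.

\begin{theorem}
\label{thm:stat}
The uniform deviation $\Delta=\sup_{H\in\mathcal H_N}|\widehat J_n(H)-J(H)|$ satisfies
\[
\Erf\,\Epath[\Delta]\le\frac{4K}{\sqrt N}+U\sqrt{\frac{6r(T+1)N\log(6rR\mu N^2)}{n}}.
\]
\end{theorem}

The first term is the rounding error. It has the same order as the approximation error, and so the two theorems yield the main result of \cite{HFG}.

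\begin{corollary}
\label{cor:main}
Under Assumptions~\ref{ass:input}--\ref{ass:loss}, let $N,n\ge1$ and let $\widehat H$ be a measurable minimizer of $\widehat J_n$ over $\mathcal H_N$. Then
\[
\Erf\,\Epath\bigl[J(\widehat H)-J(H^\star)\bigr]
\le\frac{C_{\rm app}+8K}{\sqrt N}+C_{\rm stat}\sqrt{\frac{N(1+\log N)}{n}},
\]
where $C_{\rm stat}=7U\sqrt{r(T+1)\log(6rR\mu)}$. In particular, \eqref{eq:main} holds.
\end{corollary}

As in \cite{HFG}, the choice $N\asymp\sqrt{n/\log n}$ gives the rate $((\log n)/n)^{1/4}$.

\begin{remark}
For fixed $T$, the constants are polynomially bounded in $r$, $U$, $K_\ell$, $L_X$, $L_A$, $v$ and $\log(R\mu)$. Besides $v_j\le5\mu C_{\mathrm w,j}$, we have $v_j\le2M(mI_j^{\rm int})^{1/2}$ by Appendix~\ref{app:discussion}. Thus the polynomial dependence on the dimension noted in \cite{HFG} is retained.
\end{remark}

\appendix
\section{Proofs}
\label{app:proofs}

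We use Hoeffding's lemma \cite{Hoeffding} in the following form: if $|V|\le U$, then $\E e^{\lambda(V-\E V)}\le e^{\lambda^2U^2/2}$ for all $\lambda\in\R$. We pass from losses to objectives by the inequality
\begin{equation}
\label{eq:inf}
\Bigl|\inf_\beta F(\beta)-\inf_\beta\widetilde F(\beta)\Bigr|\le\sup_\beta|F(\beta)-\widetilde F(\beta)|,
\end{equation}
valid for any bounded functions $F$ and $\widetilde F$.

\subsection{Proof of Proposition~\ref{prop:rep}}

\begin{proof}
We omit the index $j$ and write $s=s(\xi)$. The function $\chi(\xi,\cdot)$ has integral at most $9s$ and vanishes outside $[-s,1]$. On this interval, $\chi\ge1$ and $\rho\le2s$. In particular, \eqref{eq:Cw} gives $\widetilde G(\xi)\le C_{\rm w}\pi_A(\xi)\pi_b(u)$ for $u\in[-s,0]$. Multiplying by $2|u|$ and integrating over these $u$ yields $s^2\widetilde G(\xi)\le2C_{\rm w}\pi_A(\xi)\,\Erf|b|$. Hence
\begin{equation}
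\label{eq:integrable}
\iint\rho^2\chi\widetilde G\,du\,d\xi
\le36\int s^3\widetilde G\,d\xi
\le72\,C_{\rm w}\,\Erf|b|\;\Erf[s(A)]
\le18\,C_{\rm w}\mu^2.
\end{equation}

Next, for $|z|\le M\|\xi\|_1$ we have the identity
\begin{equation}
\label{eq:identity}
\begin{gathered}
e^{iz}=\int_\R\Bigl[\sigma(u+z)\,\kappa_\xi(u)+\sigma(u-z)\,\overline{\kappa_\xi(u)}\Bigr]du,\\
\kappa_\xi(u):=\frac{3u+i}{2}\,\one_{[-1,1]}(u)-e^{-iu}\,\one_{[-M\|\xi\|_1,0]}(u).
\end{gathered}
\end{equation}
Indeed, for the first part of $\kappa_\xi$, replace $u$ by $-u$ in the second summand and use $\sigma(y)-\sigma(-y)=y$. This part contributes $\int_{-1}^1(u+z)\frac{3u+i}{2}\,du=1+iz$. For the second part, only the first summand is present if $z\ge0$, and only the second if $z<0$. In both cases the contribution is $-\int_0^z(z-y)e^{iy}\,dy$, which equals $e^{iz}-1-iz$ by Taylor's formula.

Now put $z=\xi^\top x$ in \eqref{eq:identity}, multiply by $G(\xi)$ and integrate over $\xi$. Since $|\kappa_\xi(u)|\le\chi(\xi,u)$ and $\sigma(u\pm\xi^\top x)\le\rho\le\rho^2$, the double integral converges absolutely by \eqref{eq:integrable}. Replace $\xi$ by $-\xi$ in the second summand, note that $\kappa_{-\xi}=\kappa_\xi$, and take real parts:
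\[
H^\star(x)=\iint\sigma(\xi^\top x+u)\,g(\xi,u)\,du\,d\xi,
\qquad
g(\xi,u):=\operatorname{Re}\bigl[G(\xi)\kappa_\xi(u)+G(-\xi)\overline{\kappa_\xi(u)}\bigr].
\]
Thus $f=g/(\pi_A\pi_b)$ represents $H^\star$. From $|g|\le\chi\widetilde G$ we obtain $|f|\le C_{\rm w}$, and then \eqref{eq:integrable} gives $\Erf[f^2\rho^2]\le C_{\rm w}\iint\rho^2|g|\,du\,d\xi\le18\,C_{\rm w}^2\mu^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}

\begin{proof}
Let $\delta$ be the maximum in the statement, and put $\gamma=1+L_X+L_A$, $e_t=\|X_t^H-X_t^{H'}\|_1$ and $a_t=\|\alpha_t^H-\alpha_t^{H'}\|_1$. Inserting $H(x_t^{H'})$ between the two actions gives $a_t\le Le_t+\delta\le L(e_t+\delta)$. The two trajectories have the same $Y$-component, so
\[
e_{t+1}+\delta\le L_Xe_t+L_Aa_t+\delta\le\gamma L\,(e_t+\delta).
\]
As $e_1=0$, it follows that $e_t+\delta\le(\gamma L)^{t-1}\delta$. Each of the $2T$ numbers $e_2,\ldots,e_{T+1},a_1,\ldots,a_T$ is therefore at most $(\gamma L)^T\delta$. By Assumption~\ref{ass:loss}, the losses differ by at most $K_\ell|\beta-\beta'|+KL^T\delta$, and $K_\ell\le KL^T$.
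\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
Since $|w_{k,j}|\le C_{\mathrm w,j}/N$, we have $H_N\in\mathcal H_N$. Let $\Lambda$ be its Lipschitz bound from \eqref{eq:lipx}. For fixed $j$ and $x\in\Xc$, each of the two sums
\[
\sum_{k=1}^Nw_{k,j}\,\sigma(A_{k,j}^\top x+b_{k,j})
\qquad\text{and}\qquad
\sum_{k=1}^N|w_{k,j}|\,\rho_{k,j}
\]
is an average of $N$ i.i.d.\ variables with second moment at most $v_j^2$. Each therefore has standard deviation at most $v_j/\sqrt N$. The first has mean $H_j^\star(x)$, which is fixed by $\operatorname{clip}_j$, and the second has mean at most $v_j$. Summing over $j$, and using Markov's inequality for $\Lambda$, we get
\begin{equation}
\label{eq:mc}
\Erf\|H_N(x)-H^\star(x)\|_1\le\frac v{\sqrt N},
\qquad
\mathbb P(\Lambda>1+v)\le\Erf\bigl|\Lambda-\Erf\Lambda\bigr|\le\frac v{\sqrt N}.
\end{equation}

If $\Lambda\le1+v$, apply Proposition~\ref{prop:stab} with $H=H_N$, $H'=H^\star$, $L=1+v$ and $\beta=\beta'$, and then \eqref{eq:inf}. Otherwise use $|J|\le U$. For every feature draw this gives
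\[
|J(H_N)-J(H^\star)|
\le K(1+v)^T\sum_{t=1}^T\Epath\bigl\|H_N(x_t^{H^\star})-H^\star(x_t^{H^\star})\bigr\|_1+2U\,\one_{\{\Lambda>1+v\}}.
\]
Take $\Erf$ and exchange it with $\Epath$. The inputs $x_t^{H^\star}$ depend only on $\omega$, so \eqref{eq:mc} applies to each term and proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
Fix the features and put $S=1+r+\sum_{j,k}\rho_{k,j}$. The parameters $p=(\theta,\beta)$ range over
\[
P=\mathcal W_N\times\mathcal B\subseteq[-R,R]^D,\qquad D=r(N+1)+1\le3rN.
\]
Write $\ell_p=\ell(\,\cdot\,;H_\theta,\beta)$ and $\zeta_p=\frac1n\sum_{i=1}^n\ell_p(\omega_i)-\Epath[\ell_p]$. By \eqref{eq:inf}, $\Delta\le\sup_{p\in P}|\zeta_p|$. By \eqref{eq:lipx}, every policy in $\mathcal H_N$ is $RS$-Lipschitz. Proposition~\ref{prop:stab} and \eqref{eq:liptheta} then give
\[
|\ell_p(\omega)-\ell_{p'}(\omega)|\le K(RS)^TS\,\|p-p'\|_\infty
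\qquad\text{for all $\omega$ and all }p,p'\in P.
\]
In particular, suprema and infima over the parameters can be taken over fixed countable dense sets, and so are measurable.

Cut $[-R,R]^D$ into $q^D$ cubes of side $2R/q$, where $q=\lceil\sqrt N\,(RS)^{T+1}\rceil$. Form a set $Q$ by choosing one point of $P$ from each cube that meets $P$. For two points of $P$ in the same cube, the losses differ by at most $2K/\sqrt N$. Hence
\[
\Delta\le\frac{4K}{\sqrt N}+\max_{p\in Q}|\zeta_p|.
\]
For $\lambda>0$, Jensen's inequality, independence of the paths and Hoeffding's lemma give
\[
\exp\Bigl(\lambda\,\Epath\max_{p\in Q}|\zeta_p|\Bigr)
\le\sum_{p\in Q}\Epath\bigl[e^{\lambda\zeta_p}+e^{-\lambda\zeta_p}\bigr]
\le2q^De^{\lambda^2U^2/(2n)}.
\]
Take logarithms and choose $\lambda=\sqrt{2n\log(2q^D)}/U$. Since $2q\le4\sqrt N(RS)^{T+1}\le(2NRS)^{T+1}$, we obtain
\[
\Epath[\Delta]
\le\frac{4K}{\sqrt N}+U\sqrt{\frac{2\log(2q^D)}{n}}
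\le\frac{4K}{\sqrt N}+U\sqrt{\frac{6r(T+1)N\log(2NRS)}{n}}.
\]
Finally, average over the features. The function $\sqrt{\log y}$ is increasing and concave for $y\ge1$, and $\Erf[S]=1+r+rN\mu\le3rN\mu$. Jensen's inequality gives the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Since $H_N\in\mathcal H_N$ and $\widehat H$ minimizes $\widehat J_n$ over this class,
\[
J(\widehat H)\le\widehat J_n(\widehat H)+\Delta\le\widehat J_n(H_N)+\Delta\le J(H_N)+2\Delta.
\]
Subtract $J(H^\star)$, take expectations, and apply Theorems~\ref{thm:approx} and~\ref{thm:stat}. The value of $C_{\rm stat}$ follows from $\log(6rR\mu N^2)\le2\log(6rR\mu)\,(1+\log N)$ and $2\sqrt{12}<7$.
\end{proof}

\subsection{Discussion of Assumption~\ref{ass:fourier}}
\label{app:discussion}

This subsection only compares constants and is not used in the proofs above. Written as a double integral, the constant that is assumed finite in \cite[(3.7)]{HFG} is
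\[
\begin{gathered}
I_j^{\rm int}=2\max\{16,M^2\}\iint\frac{h\,\widetilde G_j^2}{\pi_A\pi_b}\,du\,d\xi,\\
h(\xi,u):=\|\xi\|_1^2\,\one_{[-M\|\xi\|_1,0]}(u)+\max\{1,\|\xi\|_2^2\}\,\one_{[-1,1]}(u).
\end{gathered}
\]
We have $h\le\rho^2\chi^2$, so \eqref{eq:Cw} and \eqref{eq:integrable} give $I_j^{\rm int}\le36\max\{16,M^2\}\,C_{\mathrm w,j}^2\mu^2$. Its finiteness thus follows from the other assumptions.

In the other direction, $\rho\chi\le10M\sqrt m\max\{1,\|\xi\|_2\}$ for $|u|\le1$, and $\rho\chi\le2M\|\xi\|_1$ on the rest of the support of $\chi$. Hence $\rho^2\chi^2\le100M^2m\,h$. Together with $|f_j|\le\chi\widetilde G_j/(\pi_A\pi_b)$, this gives $v_j^2\le4M^2m\,I_j^{\rm int}$.

\end{document}
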